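# Sharp Critical Values for Adaptive Experiments with No Neyman Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Noarov, Fogliato, Bertran and Roth (2025) showed that clipped adaptive designs with no Neyman regret admit Chebyshev-type confidence intervals for the average treatment effect. Their critical value is 4.47 at the 95% level, and they left the validity of the Wald value 1.96 open. We determine how far this critical value can be lowered, under their boundedness assumption and subpolynomial clipping.

For designs whose realized regret is at most $o(T)$ in probability, the smallest valid value is an explicit Brownian constant. It is about 2.06 at the 95% level and exceeds the Wald value at every level. The matching lower bound already holds for their multigroup design MGATE, run with equal weights in the case that its pseudocode leaves undefined. We construct a large finite family of groups and a fixed population on which, for infinitely many horizons, MGATE tracks its own estimation error and freezes it outside the interval.

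If regret is controlled only in expectation, even at rate $\widetilde O(\log T)$, the threshold at level $1-\alpha$ is at least $1/\sqrt{2\alpha}$, and is asymptotic to this as $\alpha\to0$. For their noncontextual design, we prove a central limit theorem under their additional correlation assumption, so that Wald intervals are valid there.

## 1 Introduction

An adaptive randomized trial uses earlier outcomes to choose later treatment probabilities, with the aim of estimating the average treatment effect (ATE) more precisely. In the design-based setting, where potential outcomes are fixed, success is measured by *Neyman regret*. This is the rescaled excess variance of the inverse-probability-weighted (IPW) estimator over that of the best fixed treatment probability.

Dai, Gradu and Harshaw (2023) obtained $\widetilde O(\sqrt T)$ Neyman regret. Under stronger assumptions, Noarov et al. (2025) obtained $\widetilde O(\log T)$ with a design called ClipOGD$^{\rm SC}$. They also introduced MGATE, a design for overlapping covariate groups.

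These gains reach the experimenter through a confidence interval. Theorem 3.7 of Noarov et al. provides one for all clipped no-regret designs:
$$\hat\tau_T\pm k\sqrt{\widehat{\rm VB}},\qquad k=\alpha^{-1/2},$$
where $\widehat{\rm VB}$ is the conservative variance estimator of Dai et al. At the 95% level, this interval is as wide as a Wald interval from a trial one fifth the size. Dai et al. conjectured asymptotic normality for their design. Noarov et al. (Appendix B) report supporting simulations for ClipOGD$^{\rm SC}$ and leave the question open.

Existing central limit theorems either treat a particular design or assume a form of stability. Chen et al. (2025) prove one for the augmented IPW estimator under their Sigmoid-FTRL design. Cook et al. (2023), Sengupta et al. (2025) and Li and Zhao (2026) give sufficient conditions under which the accumulated conditional variance concentrates. Bandit and two-stage designs can violate such conditions and yield non-normal estimators (Hadad et al., 2021; Bibaut and Kallus, 2024; Niu and Ren, 2025), but those examples are not subject to a Neyman regret guarantee.

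**Our contributions.** We ask two questions.

I. What is the smallest critical value that a Neyman regret guarantee justifies?

II. Can a smaller one be used for the particular designs of Noarov et al.?

Throughout, we use their boundedness assumption and subpolynomial clipping, the regime of their $\widetilde O$ bounds.

**Contribution I: The optimal critical values.** For designs with no regret in probability, the worst asymptotic miscoverage of the interval with critical value $k$ is exactly
$$\beta(k)=\max_{0\le\rho\le1}\Pr\Big[\max_{\rho\le s\le(1+\rho)/2}|B_s|\ge k\Big],$$
where $B$ is a standard Brownian motion. This replaces 4.47 by about 2.06, with no stability assumption. For designs with no regret only in expectation, Chebyshev's value cannot be improved by more than a factor $\sqrt2$. That factor is attained as $\alpha\to0$.

The upper bounds follow from Skorokhod embedding and a deterministic lower bound on the conditional variance. Worst-case error rates under data-dependent sample sizes or variances have been computed in other models (Proschan and Hunsberger, 1995; Peng and Zhou, 2020). Brownian maxima over a window also calibrate the confidence horizons of Mathis and Waudby-Smith (2026). There the window comes from repeated looks at the data, whereas here there is a single look.

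**Contribution II: MGATE is a worst-case design.** Our main construction shows that the miscoverage of MGATE comes arbitrarily close to $\beta(k)$. Thus MGATE can be as bad for coverage as any clipped design with no regret in probability, including one built with knowledge of the counterfactuals. In particular, its estimator need not be asymptotically normal.

The example uses a fixed but large number of groups, and the miscoverage occurs along a subsequence of horizons. Where MGATE's pseudocode is undefined we use equal weights, and the construction relies on this choice. In contrast, ClipOGD$^{\rm SC}$ satisfies a central limit theorem under the correlation assumption of Noarov et al., with no assumption on the sign of its regret.

**Organization.** Section 2 gives the setting. Section 3 treats general no-regret designs and ClipOGD$^{\rm SC}$. Section 4 presents the MGATE lower bound, and Section 5 gives numerical values. All proofs are in the appendices.

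## 2 Preliminaries

**Setting.** A *population* is a fixed infinite sequence of covariates $x_t\in\mathcal X$ and outcome pairs $(y_t(1),y_t(0))$. In round $t$, a design chooses $p_t$ using $x_t$, the past, and possibly its own randomness. It draws $Z_t\sim{\rm Bernoulli}(p_t)$ and observes $Y_t=y_t(Z_t)$. The ATE and its IPW estimator are
$$\tau_T=\frac1T\sum_{t\le T}\big(y_t(1)-y_t(0)\big),\qquad \hat\tau_T=\frac1T\sum_{t\le T}Y_t\Big(\frac{Z_t}{p_t}-\frac{1-Z_t}{1-p_t}\Big).$$
Put $S_T(i)^2=\frac1T\sum_{t\le T}y_t(i)^2$ and $\rho_T=\frac1T\sum_{t\le T}y_t(1)y_t(0)/(S_T(1)S_T(0))$. The following are Assumptions 3.1 and 3.6 of Noarov et al.

**Assumption 2.1 (Bounds).** There are $c,C>0$ such that $|y_t(i)|\le C$, $y_t(1)^2+y_t(0)^2\ge c^2$ and $S_T(i)\ge c$ for all $t,T,i$.

**Assumption 2.2 (Correlation).** There is $c_\rho\in(0,1]$ such that $\rho_T\ge-1+c_\rho$ for all $T$.

We fix a strictly increasing function $h$ with $h(1)>2$, $h(t)\to\infty$ and $h(t)=t^{o(1)}$. The function used in the experiments of Noarov et al. qualifies. A design is *$h$-clipped* if $p_t\in I_t:=[1/h(t),1-1/h(t)]$ for all $t$.

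**Neyman regret.** Define the per-unit objective and its conditionally unbiased estimate by
$$f_t(x)=\frac{y_t(1)^2}{x}+\frac{y_t(0)^2}{1-x},\qquad \hat f_t(x)=\frac{Z_t}{p_t}\frac{y_t(1)^2}{x}+\frac{1-Z_t}{1-p_t}\frac{y_t(0)^2}{1-x}.$$
The Neyman regret is the random variable ${\rm Reg}_T=\sum_{t\le T}f_t(p_t)-\min_p\sum_{t\le T}f_t(p)$. It may be negative.

**Definition 2.3.** On a given population, a design has *no regret in probability* if $({\rm Reg}_T)_+/T\to0$ in probability. It has *no regret in expectation* if $\limsup_T\mathbb E[{\rm Reg}_T]/T\le0$.

Noarov et al. state their interval theorem in terms of realized regret, while its proof uses expected regret. We treat both notions.

**The two designs.** ClipOGD$^{\rm SC}$ starts at $p_1=1/2$ and sets
$$p_{t+1}=\Pi_{I_{t+1}}\Big(p_t-\frac{\hat f_t'(p_t)}{2c^2(t+1)}\Big),$$
where $\Pi$ denotes projection.

MGATE takes a finite family $\mathcal G$ of subsets of $\mathcal X$. We always include $\mathcal X$ itself, so that the overall regret is controlled. Each group has a count $n_G$, a propensity $p_G$ and a *score* $R_G$, initially $0$, $1/2$ and $0$. A group is *active* in round $t$ if it contains $x_t$. Active groups receive weights $w_G\propto(R_G)_+$ summing to one, and $p_t=\sum_Gw_Gp_G$. Each active group then updates
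$$R_G\leftarrow R_G+\sum_Hw_H\hat f_t(p_H)-\hat f_t(p_G),\qquad n_G\leftarrow n_G+1,\qquad p_G\leftarrow\Pi_{I_{n_G}}\Big(p_G-\frac{\hat f_t'(p_G)}{2c^2n_G}\Big).$$
This is Algorithm 2 of Noarov et al., with $R$ the negative of their cumulative surrogate loss. Their common scaling factor cancels when the weights are normalized.

The normalization is undefined when no active score is positive, which already happens in round 2. In that case we give all active groups **equal weights**. This agrees with their first round and with the usual fallback to a prior over active experts (e.g., Jun et al., 2017). MGATE always refers to this version.

A small adaptation of their analysis puts both designs in both classes of Definition 2.3.

**Lemma 2.4.** Under Assumption 2.1, both designs are $h$-clipped and satisfy $\mathbb E[({\rm Reg}_T)_+]\le T^{1/2+o(1)}$.

**Objective: the smallest valid critical value.** The bound ${\rm VB}=4S_T(1)S_T(0)/T$ is estimated by
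$$\widehat{\rm VB}=\frac4{T^2}\Big(\sum_{t\le T}\frac{Z_tY_t^2}{p_t}\Big)^{1/2}\Big(\sum_{t\le T}\frac{(1-Z_t)Y_t^2}{1-p_t}\Big)^{1/2}.$$
Let ${\rm Miss}_T(k)=\Pr\big[|\hat\tau_T-\tau_T|>k\,\widehat{\rm VB}^{1/2}\big]$. For $\alpha\in(0,1)$, we call $k$ *valid at level $1-\alpha$* if $\limsup_T{\rm Miss}_T(k)\le\alpha$.

## 3 Critical Values for No-Regret Designs

### 3.1 Two Stopping Problems

The error $T(\hat\tau_T-\tau_T)$ is a martingale, with increments and conditional variances
$$X_t=(Z_t-p_t)\Big(\frac{y_t(1)}{p_t}+\frac{y_t(0)}{1-p_t}\Big),\qquad v_t=\frac{\big((1-p_t)y_t(1)+p_ty_t(0)\big)^2}{p_t(1-p_t)}.$$
We have $v_t=f_t(p_t)-(y_t(1)-y_t(0))^2$, and $v_t\ge4y_t(1)y_t(0)$ because $(a+b)^2\ge4ab$. Also $\min_p\sum_{t\le T}f_t(p)=T(S_T(1)+S_T(0))^2$. With $V_T=\sum_{t\le T}v_t$ and $W_T=T^2\,{\rm VB}$, these facts give
$$(\rho_T)_+\ \le\ \frac{V_T}{W_T}\ =\ \frac{1+\rho_T}{2}+\frac{{\rm Reg}_T}{W_T}.\tag{1}$$

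A no-regret design can therefore be viewed as stopping a Brownian motion between times $\rho$ and $(1+\rho)/2$. This leads to the function $\beta$ of the introduction. If the upper limit holds only on average, it leads to
$$\beta_{\rm E}(k)=\sup\Big\{\Pr[|B_\sigma|\ge k]:\ \rho\in[0,1],\ \sigma\ge\rho,\ \mathbb E\sigma\le\tfrac{1+\rho}2\Big\},$$
where $\sigma$ is a stopping time in any filtration for which $B$ is a Brownian motion. Define
$$k^*(\alpha)=\inf\{k:\beta(k)\le\alpha\},\qquad k_{\rm E}(\alpha)=\inf\{k:\beta_{\rm E}(k)\le\alpha\}.$$

**Lemma 3.1.** The function $\beta$ is continuous and strictly decreasing on $(0,\infty)$. For every $\alpha\in(0,1)$,
$$k^*(\alpha)>\Phi^{-1}(1-\alpha/2),\qquad \frac1{2\alpha}\le k_{\rm E}(\alpha)^2\le\frac1{2\alpha}+2\log\frac2\alpha .$$

**Theorem 3.2 (Shorter intervals).** Suppose Assumption 2.1 holds and the design is $h$-clipped.

(a) If the design has no regret in probability, then $\limsup_T{\rm Miss}_T(k)\le\beta(k)$ for all $k>0$. In particular, $k^*(\alpha)$ is valid at level $1-\alpha$.

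(b) If it has no regret in expectation, then every $k>k_{\rm E}(\alpha)$ is valid at level $1-\alpha$.

Section 4 shows that (a) is sharp. Part (b) is sharp even among designs that satisfy the regret bound of Noarov et al.

**Theorem 3.3 (Limits of expected regret).** Fix $c>0$, $\alpha\in(0,1)$ and $0<k<k_{\rm E}(\alpha)$. There is a randomized, noncontextual, anytime, $h$-clipped design with both of the following properties.

- On every population satisfying Assumption 2.1 with this $c$, it has $\mathbb E[{\rm Reg}_T]\le O(h(T)^5\log T)$.
- On one such population, which also satisfies Assumption 2.2, it has $\limsup_T{\rm Miss}_T(k)>\alpha$.

### 3.2 Wald Intervals for ClipOGD$^{\rm SC}$

The propensities of ClipOGD$^{\rm SC}$ need not converge, but they stay close to a deterministic path. This suffices for normality.

**Theorem 3.4 (Central limit theorem).** Under Assumptions 2.1 and 2.2, ClipOGD$^{\rm SC}$ satisfies ${\rm Var}(\hat\tau_T)=\Theta(1/T)$ and
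$$(\hat\tau_T-\tau_T)/\sqrt{{\rm Var}(\hat\tau_T)}\ \Rightarrow\ \mathcal N(0,1).$$
The Wald value $\Phi^{-1}(1-\alpha/2)$ is valid at level $1-\alpha$.

## 4 MGATE Is a Worst-Case Design

### 4.1 The Lower Bound

**Theorem 4.1.** Fix $c,k,\varepsilon>0$. There are an integer $d$ and a population with covariates in $\mathcal X=\{0,1\}^d$, satisfying Assumption 2.1 with this $c$ and Assumption 2.2, such that MGATE with the groups $\mathcal X$ and $\{x:x_i=1\}$, $i\le d$, has
$$\limsup_{T\to\infty}{\rm Miss}_T(k)\ \ge\ \beta(k)-\varepsilon .$$

**Corollary 4.2.** The smallest critical value that is valid at level $1-\alpha$ for MGATE, over all finite group families containing $\mathcal X$ and all populations satisfying Assumptions 2.1 and 2.2, is $k^*(\alpha)$. For every $\alpha$, there is such an instance on which the Wald value is invalid and the standardized IPW estimator does not converge to $\mathcal N(0,1)$.

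*Proof.* The value $k^*(\alpha)$ is valid by Lemma 2.4 and Theorem 3.2(a). Smaller values, including the Wald value, fail by Lemma 3.1 and Theorem 4.1. By (1) and Lemma 2.4, $\limsup_T{\rm Var}(\hat\tau_T)/{\rm VB}\le1$. Since $\widehat{\rm VB}/{\rm VB}\to1$ in probability (Claim 2), a standard normal limit would make the Wald value valid. ∎

### 4.2 Technical Overview

To reach $\beta(k)$, a design must accumulate error until Brownian time $\rho$ and then stop accumulating it when the error leaves the interval. We make MGATE do this with three kinds of groups.

A *leader* starts with a positive score and holds the treatment probability near $1/2$. The other active groups start with negative scores, so they receive no weight. After time $\rho$, each unit has only one nonzero outcome, and many *specialists* learn to assign the corresponding arm. If the leader's score becomes negative, equal weighting hands control to the specialists. The conditional variance then drops almost to zero.

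The switch is triggered by *monitors*. A monitor's propensity is slightly better than the leader's on the monitor's own units, so its score drifts upward. We arrange for that score to reach zero by a prescribed time essentially when the error has crossed a threshold. A monitor with a positive score then drives the leader's score below zero.

**Reading the error from a score.** MGATE uses only squared outcomes, whereas the error depends on their signs. We therefore let a monitor contain essentially the positive half of the units. Its score then fluctuates for two reasons: the assignments on its own units, and the leader's gradient steps on all units. After rescaling, these contribute
$$2\times(\text{noise on the positive half})\;-\;(\text{noise on all units}).$$
This is the noise on the positive half minus the noise on the negative half, which is the estimation error.

## 5 Numerical Values

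For $u=(1+\rho)/2$, the reflection principle gives
$$\Pr\Big[\max_{\rho\le s\le u}B_s\ge k\Big]=\Pr[B_\rho\ge k]+2\Pr[B_\rho<k\le B_u].$$
The two-sided probability is twice this, minus the probability of reaching both barriers. The latter is below $10^{-5}$ for $k\ge1.6$. Approximate maximization over $\rho$ gives the values below, which are not used in any proof.

| Level | Wald | $k^*(\alpha)$ | Lower bound on $k_{\rm E}(\alpha)$ | Chebyshev |
|---|---|---|---|---|
| 90% | 1.64 | 1.76 | 2.23 | 3.16 |
| 95% | 1.96 | 2.06 | 3.16 | 4.47 |
| 99% | 2.58 | 2.65 | 7.07 | 10.00 |

Under MGATE, the worst miscoverage of the nominal 95% Wald interval is about 6.3%, and it occurs near $\rho=0.87$. Widening that interval by about 5% restores validity.

## 6 Conclusion

Under bounded outcomes and subpolynomial clipping, control of realized Neyman regret justifies intervals only slightly wider than Wald intervals. Control of expected regret alone does not. The remaining gap to Wald is necessary for MGATE and unnecessary for ClipOGD$^{\rm SC}$.

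Our lower bounds concern intervals $\hat\tau_T\pm k\,\widehat{\rm VB}^{1/2}$ with a fixed $k$. We leave open the worst case of MGATE with few groups or with another fallback rule. We also do not settle the conjecture of Dai et al. for their original step size.

## Appendix A. Upper Bounds and the Central Limit Theorem

### A.1 Proof of Lemma 2.4

Assumption 2.1 gives $f_t''\ge2c^2$. It also places the best fixed probability in $[c/(c+C),\,C/(c+C)]$. We first record the usual analysis of strongly convex gradient descent (Hazan et al., 2007).

**Claim 1.** Let $q$ lie in this interval. Let $r_t$ be the propensity of ClipOGD$^{\rm SC}$, or of MGATE's group $\mathcal X$, and put $g_t=\hat f_t'(r_t)$. Then
$$\sum_{t\le T}\big(f_t(r_t)-f_t(q)\big)\le O(1)+\sum_{t\le T}\frac{g_t^2}{4c^2t}+\sum_{t\le T}\big(f_t'(r_t)-g_t\big)(r_t-q).$$
This uses only the per-unit bounds of Assumption 2.1, and the constant depends only on $c,C,h$.

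*Proof.* Write the step size as $1/(2c^2t')$, where $t'$ is $t$ or $t+1$, and put $\delta_t=r_t-q$. Once $q\in I_t$, nonexpansiveness of the projection gives
$$g_t\delta_t\le c^2t'(\delta_t^2-\delta_{t+1}^2)+g_t^2/(4c^2t').$$
Combine this with $f_t(r_t)-f_t(q)\le f_t'(r_t)\delta_t-c^2\delta_t^2$ and telescope. The earlier rounds contribute $O(1)$. ∎

Both designs are $h$-clipped, since $I_t$ is convex and increases with $t$. Hence $\mathbb E g_t^2\le2C^4h(t)^5$. The first sum on the right of Claim 1 has mean $O(h(T)^5\log T)$. The second is a martingale with $L^2$ norm at most $T^{1/2+o(1)}$. This proves the lemma for ClipOGD$^{\rm SC}$.

For MGATE, the score increments satisfy $\sum_G(R_G)_+\Delta R_G=0$ in every round. As in regret matching (Hart and Mas-Colell, 2000), it follows that
$$\sum_G(R_G+\Delta R_G)_+^2\le\sum_G(R_G)_+^2+\sum_G(\Delta R_G)^2.\tag{2}$$
Thus $R_{\mathcal X}\le T^{1/2+o(1)}$ after $T$ rounds. By convexity, $f_t(p_t)-f_t(p_{\mathcal X})$ is at most the conditional mean of $\Delta R_{\mathcal X}$. These conditional means sum to $R_{\mathcal X}$ minus a martingale with $L^2$ norm at most $T^{1/2+o(1)}$. Adding Claim 1 completes the proof. ∎

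### A.2 Proof of Lemma 3.1

The maximum of $|B|$ on $[\rho,(1+\rho)/2]$ is pathwise continuous in $\rho$. Its law has no atoms and has support $[0,\infty)$. Its tail is therefore jointly continuous in $(\rho,k)$ and strictly decreasing in $k$. Compactness gives the first assertion.

Now take $\rho=1-2\epsilon$. Then $\Pr[|B_\rho|\ge k]=\Pr[|B_1|\ge k]-O(\epsilon)$. The disjoint event
$$\{k-\sqrt\epsilon<B_\rho<k,\ \ B_{\rho+\epsilon}-B_\rho>\sqrt\epsilon\}$$
has probability $\Theta(\sqrt\epsilon)$ and forces a crossing. Hence $\beta(k)>\Pr[|B_1|\ge k]$, which gives the bound on $k^*$.

For the lower bound on $k_{\rm E}$, take $\rho=0$. With probability $\min\{1,1/(2k^2)\}$, run $B$ until it leaves $(-k,k)$, and otherwise stop at once. Then $\mathbb E\sigma\le1/2$, so $\beta_{\rm E}(k)\ge\min\{1,1/(2k^2)\}$.

For the upper bound, let $E=\{|B_\sigma|\ge k\}$ have probability $a>0$. Jensen's inequality and $\mathbb E e^{\lambda|B_\rho|}\le2e^{\lambda^2\rho/2}$ give $\mathbb E[|B_\rho|\mid E]\le\sqrt{2\rho\log(2/a)}$. Also $\mathbb E(B_\sigma-B_\rho)^2\le(1-\rho)/2$. Using Cauchy–Schwarz twice,
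$$k\le\sqrt{2\rho\log(2/a)}+\sqrt{\frac{1-\rho}{2a}}\le\sqrt{2\log(2/a)+\frac1{2a}}.$$
The right side decreases in $a$, which proves the bound. ∎

### A.3 Proof of Theorem 3.2

**Claim 2.** Under Assumption 2.1, every $h$-clipped design has $\widehat{\rm VB}/{\rm VB}\to1$ in probability, at a rate depending only on $c,C,h$. Moreover, for each $T$ the experiment can be realized together with a Brownian motion $B$ and a stopping time $\sigma_T$ such that
$$\frac{\hat\tau_T-\tau_T}{\sqrt{\rm VB}}=B_{\sigma_T},\qquad \mathbb E\big(\sigma_T-V_T/W_T\big)^2\le T^{-1+o(1)}.$$

*Proof.* Each sum in $\widehat{\rm VB}$, divided by $T$, has mean $S_T(i)^2\ge c^2$ and variance at most $C^4h(T)/T$. This gives the first assertion.

The second is Skorokhod's embedding (Hall and Heyde, 1980), which is explicit here. Given the past, $X_t/\sqrt{W_T}$ has mean zero and takes two values, $-a$ and $b$. Run $B$ until its increment leaves $(-a,b)$, and let the exit side determine $Z_t$. If $X_t$ is identically zero, draw $Z_t$ separately.

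The elapsed time has conditional mean $ab=v_t/W_T$. Its conditional second moment is $O((a+b)^4)\le T^{-2+o(1)}$. Summing the resulting martingale differences proves the bound. ∎

It suffices to prove the theorem along subsequences on which $\rho_T$ converges. Let $\rho$ be the positive part of the limit.

(a) Fix $\epsilon>0$. By (1) and Claim 2, $\sigma_T$ lies in $J_\epsilon=[(\rho-\epsilon)_+,\,(1+\rho)/2+\epsilon]$ with probability tending to one. So
$$\limsup_T{\rm Miss}_T(k)\le\Pr\Big[\max_{s\in J_\epsilon}|B_s|\ge k-\epsilon\Big].$$
Let $\epsilon\to0$.

(b) Put $\sigma'=\max\{\sigma_T,\rho\}$. By (1) and Claim 2,
$$\mathbb E(B_{\sigma'}-B_{\sigma_T})^2=\mathbb E(\sigma'-\sigma_T)\to0.$$
For every $\epsilon>0$ and large $T$, we also have $\mathbb E\sigma'\le(1+\rho)/2+\epsilon$. Dividing time by $1+2\epsilon$ makes $\sigma'$ feasible for $\beta_{\rm E}$, with parameter $\rho/(1+2\epsilon)$. Brownian scaling then gives $\limsup_T{\rm Miss}_T(k)\le\beta_{\rm E}(k')$ for every $k'<k$. ∎

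### A.4 Proof of Theorem 3.4

**A deterministic path.** Define $\bar p_t$ by the ClipOGD$^{\rm SC}$ recursion with $f_t'$ in place of $\hat f_t'$. On $I_t$ we have $2c^2\le f_t''\le t^{o(1)}$. For large $t$, the map $x\mapsto x-f_t'(x)/(2c^2(t+1))$ is therefore $t/(t+1)$-Lipschitz on $I_t$. Since the gradient noise has conditional mean zero, $E_t=\mathbb E(p_t-\bar p_t)^2$ satisfies
$$(t+1)^2E_{t+1}\le t^2E_t+t^{o(1)}.$$
Hence $E_t\le t^{-1+o(1)}$. If $\bar V_T$ denotes $V_T$ evaluated along $\bar p$, it follows that $\mathbb E|V_T-\bar V_T|\le T^{1/2+o(1)}$.

**The variance does not degenerate.** Suppose $\bar V_T=o(T)$ along a subsequence. Put
$$b_t(p)=(1-p)y_t(1)+py_t(0),\qquad \psi(p)=\int_0^px^2(1-x)^2\,dx.$$
Then $\sum_{t\le T}b_t(\bar p_t)^2\le\bar V_T$, and
$$|\psi'(p)f_t'(p)|=|p^2y_t(0)^2-(1-p)^2y_t(1)^2|\le C|b_t(p)|.$$
Taylor's formula gives
$$|\psi(\bar p_{t+1})-\psi(\bar p_t)|\le \frac{C|b_t(\bar p_t)|}{2c^2t}+t^{-2+o(1)}.$$
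For fixed $\epsilon>0$, Cauchy–Schwarz shows that the sum of these bounds over $\epsilon T\le t\le T$ tends to zero. Since $\psi^{-1}$ is uniformly continuous, $\max_{\epsilon T\le t\le T}|\bar p_t-\bar p_T|\to0$. Therefore $\frac1T\sum_{t\le T}b_t(\bar p_T)^2\le\epsilon C^2+o(1)$.

On the other hand, Assumptions 2.1 and 2.2 give, for every $p$,
$$\frac1T\sum_{t\le T}b_t(p)^2\ge c_\rho\big((1-p)^2S_T(1)^2+p^2S_T(0)^2\big)\ge c_\rho c^2/2.$$
This is a contradiction for small $\epsilon$.

**Conclusion.** The deterministic ratio $u_T=\mathbb EV_T/W_T={\rm Var}(\hat\tau_T)/{\rm VB}$ is thus bounded away from zero for large $T$. By (1) and Lemma 2.4, it is at most $1+o(1)$. Claim 2 gives $\sigma_T-u_T\to0$, and hence $B_{\sigma_T}-B_{u_T}\to0$, in probability. All three assertions follow. ∎

## Appendix B. Proof of Theorem 3.3

By rescaling the outcomes, assume $c=1/2$. Since $k<k_{\rm E}(\alpha)$, there are $k'>k$ and a feasible pair $(\rho,\sigma)$ with $\Pr[|B_\sigma|>k']>\alpha$. By truncation, we may assume $\sigma\le\rho+K$ for a constant $K$. Choose $\epsilon>0$ with $k\sqrt{1+2\epsilon}<k'$. Then choose $\gamma>0$ sufficiently small, and finally $\eta>0$ sufficiently small.

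**The population.** The population $y^*$ starts with enough units $(1,1)$ that $1/h(t)\le\gamma$ afterwards. It continues in epochs. An epoch of size $N$ has three stages:

1. $\lfloor\rho N\rfloor$ units $(1,1)$;
2. $\lceil(1-\rho+\epsilon)N\rceil$ pairs of units $(1,0),(0,1)$;
3. $\lceil4\gamma(K+1)N\rceil$ units $(1,1)$.

Each $N$ is chosen sufficiently large given the earlier epochs. Assumptions 2.1 and 2.2 hold with $C=1$.

**A script.** We define probabilities $r_t$ and coins $Z_t'\sim{\rm Bernoulli}(r_t)$ that do not depend on any observations. On the initial units and in stage 1, set $r_t=1/2$. In stage 2, give probability $1-\gamma$ to the arm with the nonzero outcome. In stage 3, set $r_t=\gamma$ for $\nu$ rounds and $r_t=1/2$ afterwards.

To define $\nu$, take a fresh copy of $(B,\sigma)$ for each epoch. Generate the coins of stage 1 and of these $\nu$ rounds from $B$ as in Claim 2, using the outcomes $y^*$ and the scale $\sqrt{4N}$. Keep using $r_t=\gamma$ in stage 3 as long as the Brownian clock is below $\sigma$. All other coins are independent. Since $\sigma$ is a stopping time, each $Z_t'$ has conditional bias $r_t$.

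A stage-1 round advances the clock by $1/N$ on average. Each of the $\nu$ rounds advances it by $1/(4N\gamma(1-\gamma))$ on average. By the law of large numbers, the final clock tends to $\sigma$ in probability as $N\to\infty$. By boundedness, also
$$\frac{\nu}{4N\gamma(1-\gamma)}\to\sigma-\rho\quad\text{in }L^1.\tag{3}$$

**The design.** Each round is independently an *audit* with probability $\eta$. In an audit, $Z_t$ is a fresh fair coin, and otherwise $Z_t=Z_t'$. Thus $p_t=(1-\eta)r_t+\eta/2$. Equivalently, the design draws $Z_t\sim{\rm Bernoulli}(p_t)$ and then draws the auxiliary variables from their conditional law.

Let $\theta$ be the first audit round with $Y_t\ne y_t^*(Z_t)$. After $\theta$, run a fresh copy of ClipOGD$^{\rm SC}$. This design is $h$-clipped.

**Regret.** Let $f_t^*$ be the objectives of $y^*$, and first run the script forever. Relative to $p=1/2$:

- stage 1 costs nothing;
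- stage 2 saves $(2-O(\gamma+\eta))(1-\rho+\epsilon)N$;
- stage 3 has nonnegative costs, with expected total at most $2(1-\rho)N+o(N)$ by (3).

So every partial sum of $\mathbb E[f_t^*(p_t)-f_t^*(1/2)]$ is nonpositive. On every prefix of $y^*$, the two arms' sums of squares differ by at most one, so $p=1/2$ has regret at most one. The script therefore has expected regret at most one on every prefix of $y^*$.

Now take any population satisfying Assumption 2.1, and let $q$ be its best fixed probability at horizon $T$. The time $\theta$ depends only on the audit indicators and the fair coins, so it is independent of the script. Hence
$$\mathbb E\sum_{t\le\min\{\theta,T\}}\big(f_t^*(p_t)-f_t^*(q)\big)\le1.$$
Each unit that differs from $y^*$ triggers the switch with probability at least $\eta/2$. So at most $2/\eta$ such units occur up to $\theta$ in expectation, and replacing $f_t^*$ by $f_t$ changes the bound by $O(1)$. Claim 1 bounds the expected regret against $q$ after $\theta$ by $O(h(T)^5\log T)$.

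**Coverage.** On $y^*$ there is no switch. Consider the error at the end of an epoch, divided by $\sqrt{4N}$. The script's embedded increments sum to $B_\sigma+o_p(1)$. Its other increments have total variance $O((K+1)\gamma)$. Replacing the script's increments by the actual ones adds a martingale of variance $O_\gamma(\eta)$. Earlier epochs contribute $o(1)$.

Finally, $W_T/(4N)\to1+\epsilon+4\gamma(K+1)<1+2\epsilon$. With our order of choices, Claim 2 shows that ${\rm Miss}_T(k)$ exceeds $\alpha$ by a fixed margin at the end of each epoch. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 The Population

Multiplying all outcomes and $c$ by the same factor changes neither MGATE's treatment probabilities nor coverage. We may therefore choose $c$ ourselves.

By continuity of $\beta$ and of Brownian paths, there are $k'>k$, $\rho\in(0,1)$ and times $\rho<s_1<\dots<s_m<(1+\rho)/2$ such that
$$\Pr\big[(-1)^jB_{s_j}>k'\text{ for some }j\big]>\beta(k)-\varepsilon.\tag{4}$$
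Fix these. Let $L$ be a large integer, and let $c\le1/(2L)$ be small.

The first unit is $(c,c)$ and belongs only to $\mathcal X$. It is followed by epochs. An epoch of size $N$ consists of a warm-up, a preparation phase and a main phase, in that order. We describe them in reverse order. Every epoch uses the same groups, and a unit's covariate is its vector of memberships. Set
$$\omega=\sqrt{8LN},\qquad N_j=\lfloor(2s_j-\rho)N\rfloor,\qquad \mu=(\sqrt{L+1}-\sqrt L)^2\le\frac1{4L},\qquad \kappa=\frac{6L+3-15\mu}{L^2}.$$

**Main phase.** This phase has $N$ cycles. Each of the first $\lfloor\rho N\rfloor$ cycles consists of $L$ units $(1,1)$, $L$ units $(-1,-1)$, and two *extra* units $(1,0),(0,1)$. In the remaining *split* cycles, each unit $(a,a)$ is replaced by the two units $(a,0),(0,a)$. Divide the split cycles into $L^3$ consecutive blocks of nearly equal length. Besides $\mathcal X$, the following groups appear.

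- The *leader* $F$ contains every unit of the phase.
- The *monitor* $A_j$, for $j\le m$, appears in cycles $1,\dots,N_j$. It contains the non-extra units that have a positive outcome. It also contains the extra unit $(1,0)$ if $j$ is even, and the extra unit $(0,1)$ if $j$ is odd.
- For each block $b$ and each arm there are $L$ *specialists*. They contain the units of blocks $1$ and $b$ whose nonzero outcome is in that arm.

For large $L$, block 1 ends $\Omega(N)$ cycles before cycle $N_1$.

**Preparation phase.** This phase also has $N$ cycles. Each consists of $3L+4$ units $(2/L,1/L)$ and $3L+4$ units $(1/L,2/L)$. Each of the $6L+8$ positions in a cycle has its own group, called its *tutor*. Every specialist contains all units of the phase. The monitor $A_j$ appears in the first
$$n_j=\big\lfloor\big(\mu N_j+k'\omega/(4L)\big)/\kappa\big\rfloor$$
cycles, and $n_j\le N$ for large $N$. It contains all positions except five fixed ones. These five are of the second type if $j$ is even, and of the first type if $j$ is odd.

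**Warm-up.** This is another preparation phase, in which $F$ replaces one of the tutors. Its length is fixed before $N$ is chosen, as specified after Claim 4.

All products $y_t(1)y_t(0)$ are nonnegative, so Assumption 2.2 holds. Every unit after the first either has both outcomes of magnitude at least $1/L$, or belongs to a consecutive pair $(a,0),(0,a)$ with $|a|=1$. The second unit is of the former kind. Hence Assumption 2.1 holds with $C=1$. Because of the first unit, $c$ is its best lower constant.

### C.2 Conventions and Propensity Estimates

Condition on one of the finitely many histories preceding a preparation phase. Unless stated otherwise, limits are as $N\to\infty$ with this history, $L$ and $c$ fixed, and "w.h.p." means with probability tending to one. A process is *negligible* if its maximum absolute value is $O_p(N^a)$ for every $a>0$.

For processes $U$ and $U'$, write $U\approx U'$ if, for every $a>0$,
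$$\lim_{L\to\infty}\ \limsup_{c\to0}\ \sup_{\rm history}\ \limsup_{N\to\infty}\ \Pr\big[\max|U-U'|>a\,\omega\big]=0.$$
We call this order of limits the *iterated limit*.

The two phases last $O(N)$ rounds. On the clipping interval, $f_t$, $\hat f_t$ and their first three derivatives are bounded by $N^{o(1)}$. By Azuma's inequality and a union bound, a martingale with such increments changes by at most $N^{o(1)}\sqrt\ell$ over every stretch of $\ell$ rounds, w.h.p.

We say that MGATE *follows* $G$ when $w_G=1$. The score of a followed group does not change.

Each group has a *target* $q$ at which the derivatives $f_t'(q)$ sum to zero over its units in every cycle:

- $q=1/2$ for $\mathcal X$, for $F$, and for the specialists during preparation;
- $q=2/3$ or $q=1/3$ for a tutor;
- $q_j=\sqrt{L+1}/(\sqrt{L+1}+\sqrt L)$ for an even monitor, and one minus this for an odd monitor.

Indeed, an even monitor's sums of squared outcomes per cycle are $(L+1,L)$ in the main phase, and $\frac{15}{L^2}(L+1,L)$ during preparation.

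**Claim 3 (Propensities track their targets).** Index a group's units by its count $n$, and write its propensity as $q+\delta_n$. Over the phases just listed, and for any $h$-clipped treatment probabilities, the following hold.

(a) $\mathbb E\sum_n\delta_n^2\le N^{o(1)}$, and $\max_{n\ge N^{0.1}}|\delta_n|\to0$ in probability.

(b) If the deterministic sequence $(a_n)$ has bounded partial sums, then $\sum_na_n\delta_n$ is negligible.

(c) $\sum_n\big(\hat f_n(q+\delta_n)-\hat f_n(q)\big)$ is negligible.

*Proof.* We have $|\delta_{n+1}-\delta_n|\le N^{o(1)}/n$. Summation by parts gives (b).

Put $E_n=\mathbb E\delta_n^2$. Once $q\in I_n$, nonexpansiveness and $f_n''\ge2c^2$ give
$$E_{n+1}\le\Big(1-\frac2n\Big)E_n-\frac{f_n'(q)\,\mathbb E\delta_n}{c^2n}+\frac{N^{o(1)}}{n^2}.$$
Multiply by $n(n-1)$ and sum. The terms involving $E_n$ telescope. The partial sums of $f_n'(q)$ are bounded, and $(n-1)\delta_n$ changes by at most $N^{o(1)}$ per step. So summation by parts bounds the total of the middle terms by $nN^{o(1)}$. Hence $E_n\le N^{o(1)}/n$, which proves the first part of (a).

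If $|\delta_n|>a$ for some $n\ge N^{0.1}$, then $|\delta_i|>a/2$ for the preceding $N^{0.1-o(1)}$ indices. Markov's inequality now gives the second part of (a).

By Taylor's formula, the sum in (c) equals
$$\sum f_n'(q)\delta_n+\sum\big(\hat f_n'(q)-f_n'(q)\big)\delta_n+O\Big(N^{o(1)}\sum\delta_n^2\Big).$$
The first term is negligible by (b), and the last by (a). The middle term is negligible by (a) and Doob's inequality. ∎

### C.3 Setting the Scores

**Claim 4 (Preparation).** At the end of the preparation phase, w.h.p. every tutor has a positive score, and $\mathcal X$ and every specialist have scores at most $-6N/L$. Moreover,
$$4LR_{A_j}\approx-4L\mu N_j-k'\omega .$$

*Proof.* Let $G$ be $\mathcal X$, a specialist or a monitor. Let $\Sigma_G$ be the sum of the scores of the tutors of its positions. On a unit of $G$ with tutor $P$, the difference $R_G-\Sigma_G$ changes by $\hat f_t(p_P)-\hat f_t(p_G)$, whatever the weights are. By Claim 3(c), after $n$ of the cycles in which $G$ appears,
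$$R_G-\Sigma_G=-\kappa_Gn+Q_G(n)+\text{negligible}.\tag{5}$$
Here $Q_G$ is the martingale part of the loss difference evaluated at the targets, and $\kappa_G$ is the mean gap per cycle.

Each unit has loss $9/L^2$ at its tutor's target and $10/L^2$ at $1/2$. So $\kappa_G=(6L+8)/L^2$ for $\mathcal X$ and the specialists. For a monitor,
$$\kappa_G=\frac{15(\sqrt{L+1}+\sqrt L)^2-9(6L+3)}{L^2}=\kappa .$$
By (2), $\Sigma_G\le N^{o(1)}\sqrt n$, and by Azuma's inequality the same bound holds for $Q_G(n)$ w.h.p. Thus all these groups have negative scores from cycle $N^{0.1}$ on.

From then on, a tutor with a positive score is followed on its units and keeps that score. A tutor with a nonpositive score faces equal weights. By Claim 3(a), its own propensity is near its optimum, while all other active propensities lie in $[0.45,0.55]$. Its score therefore has conditional drift bounded below by a positive constant. That score is at least $-N^{0.1+o(1)}$ at cycle $N^{0.1}$, so w.h.p. it is positive by cycle $N^{0.2}$. Consequently $|\Sigma_G|\le N^{0.2+o(1)}$ throughout.

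After cycle $N^{0.2}$, the treatment probabilities are near $1/3$ or $2/3$. The increments of $Q_G$ are then $O(L^{-2})$, with an absolute constant. So w.h.p. the conditional variances of $4LQ_G$ sum to $O(N/L)=O(\omega^2/L^2)$, and $4LQ_G\approx0$. Now take $n=N$ or $n=n_j$ in (5). ∎

Claim 4 holds after any history. We can therefore choose the warm-up long enough that $R_F>0$ at its end with probability at least $1-1/L$. From now on, condition on a history in this event. Since $F$ is inactive during preparation, it enters the main phase with a positive score that does not depend on $N$.

**Claim 5 (Specialists).** For $L$ large and then $c$ small, the following hold w.h.p., whatever weights are used in the main phase.

(a) Every specialist's score stays below $-5N/L$.

(b) In any round after block 1 with equal weights, $v_t=O(m/L)$, and no score other than a specialist's increases.

*Proof.* By Claim 3(a), the active non-specialists have propensities in $[0.45,0.55]$ during the split cycles. A specialist starts block 1 in this range, and afterwards moves only towards its own arm. So on each unit of a split cycle, every active group $H$ gives the nonzero arm a probability $\pi_H\ge0.45$.

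A score therefore rises by at most $0.45^{-2}<5$ per such unit. A specialist has at most $6N/L^2$ units in the main phase. With Claim 4, this proves (a) for $L>30$.

In block 1, a specialist's arm is drawn on $\Omega((1-\rho)N/L^2)$ of its units w.h.p. Its count is at most $10LN$, so each such draw moves it by at least $1/(20c^2LN)$ or takes it to the clipping boundary. For small $c$, it reaches the boundary during block 1. From then on it has $\pi_H=1-o(1)$.

After block 1, each unit has $L$ active specialists and at most $m+2$ other active groups. Equal weights give the nonzero arm probability $\pi=1-O(m/L)$, so $v_t=(1-\pi)/\pi=O(m/L)$. Moreover, $\hat f_t(p_H)$ is a common nonnegative factor times $1/\pi_H$. The average of $1/\pi_H$ is $1+O(m/L)$, whereas each non-specialist has $1/\pi_H\ge1/0.55$. This proves (b). ∎

### C.4 Monitors Read the Error

Define a *reference run* that follows $F$ throughout the main phase and otherwise uses MGATE's updates. Drive both runs with the same uniform random variables. They agree until a group other than $F$ that appears in the main phase acquires a positive score.

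In the reference run, the specialists stay negative by Claim 5. The score of $\mathcal X$ changes negligibly, by Claim 3(c) applied to $F$ and to $\mathcal X$. Thus, w.h.p., only a monitor can separate the two runs.

Let $M$ be the running sum of $X_t$ over the main phase of the reference run, and let $M(n)$ be its value after cycle $n$.

**Claim 6.** In the reference run, uniformly over the rounds of the cycles $n\le N_j$,
$$4LR_{A_j}\approx-4L\mu(N_j-n)+(-1)^jM-k'\omega.\tag{6}$$
In the iterated limit, $(M(N_j)/\omega)_{j\le m}$ converges in law to $(B_{s_j})_{j\le m}$.

*Proof.* Write $p_t=1/2+\delta_t$, and define
$$\zeta_t=2(Z_t-p_t),\qquad e_t=y_t(1)^2+y_t(0)^2\in\{1,2\},\qquad \Xi=\sum e_t\zeta_t,$$
with running sums taken over the main phase. By Claim 3(a) and Doob's inequality, replacing $p_t$ by $1/2$ in the coefficient of $\zeta_t$ changes each martingale below negligibly. In particular,
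$$M=\sum\big(y_t(1)+y_t(0)\big)\zeta_t+\text{negligible}.\tag{7}$$

At $p=1/2$, an unsplit cycle has variance $8L+2$ and a split cycle has variance $4L+2$. So the conditional variances up to cycle $N_j$ sum to $(s_j+O(1/L)+o_p(1))\,\omega^2$. The martingale functional central limit theorem (Hall and Heyde, 1980) gives the second assertion. It also shows that $\Xi/\sqrt N$ converges to a continuous process whose law depends on neither $c$ nor the history.

*The leader's fluctuations.* We next show that
$$\sum e_t\delta_t\approx\Xi/4,\tag{8}$$
using the averaging identity of Polyak and Juditsky (1992). Index the rounds by the leader's count $i$. For $i\ge N^{0.1}$, the projection is inactive w.h.p., so
$$i\delta_{i+1}-(i-1)\delta_i=\delta_i-\hat f_i'(p_i)/(2c^2).$$
By Taylor's formula and Claim 3(a),
$$\sum\hat f_i'(p_i)=\sum f_i'(1/2)+16\sum e_i\delta_i-4\Xi+\text{negligible},$$
and the first sum on the right is bounded. Put $U_i=\sum_{r\le i}(16e_r-2c^2)\delta_r$. Summing the update gives, uniformly in $i$,
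$$2c^2i\,\delta_{i+1}=4\Xi_i-U_i+o_p(\sqrt N).$$
For $i\ge N^{0.1}$, this can be rewritten as
$$U_{i+1}=(1-a_i)U_i+a_i\big(4\Xi_i+o_p(\sqrt N)\big),\qquad a_i=\frac{16e_{i+1}-2c^2}{2c^2i}\in\Big[\frac7{c^2i},\,1\Big].$$
Up to $o_p(\sqrt N)$, then, $U_i$ is a weighted average of the earlier values $4\Xi_r$. If $(1-c)i\ge N^{0.1}$, the indices $r<(1-c)i$ have total weight at most $e^{-6/c}$. Otherwise both $U_i$ and $\Xi_i$ are $o(\sqrt N)$. Since $\Xi/\sqrt N$ has a continuous limit, letting $c\to0$ gives $U\approx4\Xi$.

On each of the unsplit and split parts of the phase, Claim 3(b) shows that $U$ changes by $(16\bar e-2c^2)\sum\delta_i$ up to a negligible term. Here $\bar e\ge1$ is the average of $e_i$ over a cycle. So $|\sum\delta_i|\le\max|U|$ up to a negligible term, and hence $2c^2\sum\delta_i\approx0$. This proves (8).

*The monitor's score.* Let $j$ be even, and write $A=A_j$ and $q=q_j$. The score of $A$ changes by $\sum_{t\in A}(\hat f_t(p_t)-\hat f_t(p_A))$. Apply Claim 3(c) to the second term and expand the first around $1/2$. Up to a negligible term, the change is
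$$\sum_{t\in A}\big(f_t(\tfrac12)-f_t(q)\big)+\sum_{t\in A}\Big[y_t(1)^2\Big(2-\frac1q\Big)+y_t(0)^2\Big(\frac1{1-q}-2\Big)\Big]\zeta_t+\sum_{t\in A}f_t'(\tfrac12)\delta_t .$$
We evaluate the three sums in turn.

- The first grows by $2(2L+1)-(\sqrt{L+1}+\sqrt L)^2=\mu$ per cycle.
- In the second, both $2-1/q$ and $1/(1-q)-2$ equal $1/(2L)+O(L^{-2})$.
- For the third, $\mathbf 1_{t\in A}f_t'(1/2)$ sums to $-4$ over each cycle, and $e_t$ sums to $4L+2$. By Claim 3(b), the third sum is $-\frac4{4L+2}\sum e_t\delta_t$ up to a negligible term.

Multiplying by $4L$ and using (8), we obtain
$$4L\big(\text{change in }R_A-\mu n\big)\approx\sum\big(2\cdot\mathbf 1_{t\in A}-1+O(1/L)\big)e_t\zeta_t,$$
with deterministic coefficients.

We have $(2\cdot\mathbf 1_{t\in A}-1)e_t=y_t(1)+y_t(0)$ on every unit except one extra unit per cycle. The right side therefore differs from the sum in (7) by a martingale of variance $O(N)=O(\omega^2/L)$. So it is $\approx M$.

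For odd $j$, the first sum is unchanged and the leading coefficients of the other two change sign, which gives $-M$. Adding the initial scores from Claim 4 proves (6). ∎

### C.5 Stopping

Let $J$ be the first $j$ with $(-1)^jM(N_j)>k'\omega$ in the reference run, if there is one.

**Claim 7.** On the event that $J$ exists, MGATE's total error at the end of the epoch satisfies $T(\hat\tau_T-\tau_T)\approx M(N_J)$.

*Proof.* We use three facts. The limits of $M(N_j)/\omega$ have no atoms. The process $M$ changes by $o_p(\omega)$ over any $N^{2/3}$ cycles. Finally, $\max|M|=O_p(\omega)$ and $\omega=o(\mu N^{2/3})$.

With (6), these facts give the following in the reference run, outside an event whose probability vanishes in the iterated limit.

- The monitors before $J$ never have a positive score in the main phase.
- The score of $A_J$ first becomes positive when $\ell$ cycles remain until cycle $N_J$, for some $N^{1/3}\le\ell\le N^{2/3}$.
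- At that moment, the later monitors, the specialists and $\mathcal X$ have scores $-\Omega(N)$.

MGATE agrees with the reference run up to this moment. At this moment $R_F=O(1)$ and $0<R_{A_J}\le N^{o(1)}$. The scores of order $-\Omega(N)$ stay negative during the remaining $\ell$ cycles. We show that $R_F$ is negative at their end.

On a unit of $A_J$, the difference $R_{A_J}-R_F$ changes by $\hat f_t(p_F)-\hat f_t(p_{A_J})$. By Claim 3(a), the conditional means of these changes sum to $\mu+o(1)$ per cycle.

On any other unit, $R_{A_J}$ is unchanged and $R_F$ does not increase. Indeed, either $R_F>0$ and $F$ is followed, or the weights are equal and Claim 5(b) applies.

Azuma's inequality therefore gives $R_{A_J}-R_F\ge\mu\ell/2$ after cycle $N_J$. On the other hand, (2) applied to the groups of the main phase gives $R_{A_J}\le N^{o(1)}\sqrt\ell$. Since $\ell\ge N^{1/3}$, we conclude that $R_F<0$.

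After cycle $N_J$, the monitor $A_J$ is inactive and every active score is negative. By Claim 5 and induction, MGATE uses equal weights for the rest of the epoch. The error accumulated in these rounds has total conditional variance $O(mN)=O(m\omega^2/L)$, so it is $\approx0$.

The $\ell$ transition cycles contribute $o_p(\omega)$ in both runs. The preparation phase contributes conditional variance $O(N/L)$ w.h.p., by the proof of Claim 4. The earlier history contributes $O(1)$. This proves the claim. ∎

We now finish the proof of Theorem 4.1. At the end of the epoch,
$$W_T=4\big(2L+1+O(1/L)\big)N+O(1)=\big(1+O(1/L)+o(1)\big)\,\omega^2 .$$
By Claim 6, the probability that $J$ exists tends, in the iterated limit, to the left side of (4). When $J$ exists, $|M(N_J)|>k'\omega$. Since $k'>k$, Claims 2 and 7 show that the interval then misses $\tau_T$, outside an event of vanishing probability. The warm-up fails with probability at most $1/L$.

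We can therefore fix $L$, and then $c$, such that after any finite number of epochs, a further epoch with $N$ sufficiently large ends with ${\rm Miss}_T(k)\ge\beta(k)-\varepsilon$. Appending such epochs indefinitely gives the required population. The number of groups depends only on $L$ and $m$. ∎
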